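\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\her}{\mathsf{H}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ul}{\underline{\lambda}}

\begin{document}

\title{Unitary Space-Time Modulation Is Exactly Optimal for Binary and Isospectral Signaling in Long Rayleigh Fading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a Rayleigh block-fading channel without channel state information, error probabilities are tail probabilities of Gaussian quadratic chaos, and signals are usually designed by optimizing a bound on these tails. We optimize the error probability itself. Suppose that there are $M$ transmit antennas and $L$ equiprobable signals, that the block length is at least $LM$, and that the signals are isospectral, i.e., they share one set of singular values. For every energy and every number of receive antennas, the error probability is minimized by mutually orthogonal signals that divide their energy equally among some number $m\le M$ of antennas. Unequal nonzero singular values are never optimal, and the minimum is the smallest of $M$ explicit chi-squared integrals. For $L=2$, orthogonal unitary signals remain optimal without the isospectral assumption, for arbitrary positive priors and energies, although the two signals may have to use different numbers of antennas. We also show that, among complex Gaussian signals of given energy and bounded rank in white noise, only those with equal nonzero eigenvalues maximize the power of the Neyman-Pearson detector, at every level. The proofs combine the Gaussian correlation inequality with second- and third-order differential inequalities for the density of a quadratic chaos. The exact optimum among non-isospectral constellations with $L\ge3$ is not determined.
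\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
Consider a link with $M$ transmit and $N$ receive antennas. The fading coefficients are constant during $T$ symbols and are known at neither end. Sending the signal $X\in\mathbb{C}^{T\times M}$ produces
\begin{align}\label{channel}
\bY=X\boldsymbol{H}+\boldsymbol{Z},
\end{align}
where the entries of the $M\times N$ matrix $\boldsymbol H$ and the $T\times N$ matrix $\boldsymbol Z$ are independent $CN(0,1)$ random variables. The \emph{spectrum} of $X$ is the list $\ul=(\lambda_1,\dots,\lambda_M)$ of eigenvalues of $X^\her X$, and its \emph{energy} is $\cE=\sum_j\lambda_j$. A spectrum is \emph{flat} if its nonzero entries are equal. A signal with a flat spectrum is called \emph{unitary}; its rank may be smaller than $M$. A constellation $X_1,\dots,X_L$ is \emph{orthogonal} if $X_i^\her X_j=0$ for $i\ne j$, and \emph{isospectral} if all its signals have the same spectrum. We write $p_e$ for its average error probability under optimal decoding.

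Relative to pure noise, the log-likelihood ratio of $X$ is the quadratic chaos
\begin{align}\label{llr}
\bl=\mathrm{tr}\big(\bY^\her(I_T-(I_T+XX^\her)^{-1})\bY\big)-N\ln\det(I_T+XX^\her).
\end{align}
Moshksar~\cite{Moshksar} refines several concentration inequalities for quadratic chaos. He applies them to a test between two covariance matrices and to binary unitary modulation over (\ref{channel}), and observes that in both problems the tail parameter is tied to the matrix. Those bounds assess a given design. Here we ask which design is the best.

This question has a long history. Pierce~\cite{Pierce} and Hahn~\cite{Hahn} computed $p_e$ for orthogonal signals with diversity branches of equal strength. Kennedy~\cite{Kennedy} studied orthogonal isospectral signals with an arbitrary spectrum and showed that equal eigenvalues optimize the error \emph{exponent}; see also \cite[Sec.~8.6]{Gallager}. Scholtz and Weber~\cite{SW} proved that orthogonal signals are locally optimal on the random-phase channel. Hochwald and Marzetta~\cite{HM} introduced unitary space-time modulation on the basis of asymptotic capacity results, and showed that orthogonal pairs are the best among unitary pairs of a given rank. Later designs optimize a subspace distance or an asymptotic union bound~\cite{GD,Cuevas}. In their study of the minimum energy needed to send a given number of bits, Yang, Durisi and Polyanskiy~\cite{YDP} reduced a related tail minimization to spectra with at most three distinct nonzero values. To our knowledge, it has not been shown that a flat spectrum minimizes the error probability itself, even for $L=2$.

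The closest exact results concern the probability that a nonnegative Gaussian quadratic form of given trace exceeds a \emph{fixed} threshold. Sz\'ekely and Bakirov~\cite{SB} in the real case, and Abbe, Huang and Telatar~\cite{AHT} in the complex case, showed that flat spectra maximize it. From these works we borrow the device of varying two eigenvalues and writing the derivative in terms of the chaos with two exponential variables added; see also~\cite{Hallman}. Their theorems do not cover our problem. The decoder compares $\bl$ with a random threshold, namely the largest of $L-1$ other chaoses. Both the law of this threshold and the determinant in (\ref{llr}) move with the spectrum.

\subsection{Contributions and main results}\label{1B}
Throughout, $M$ and $N$ are arbitrary positive integers. There are four results.
\begin{enumerate}
\item We solve the design problem for isospectral constellations in long blocks. For $L$ equiprobable orthogonal unitary signals of rank $m$ and energy $\cE$, the decoder selects the subspace that contains the most received energy. Its error probability is the classical expression~\cite{Hahn}
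\begin{align}\label{Pm}
P_m(L,\cE)=1-\int_0^\infty F_{2mN}\big((1+\cE/m)x\big)^{L-1}\,dF_{2mN}(x),
\end{align}
where $F_n$ is the CDF of $\chi^2_n$.

\begin{proposition}\label{prop1}
Let $L\ge2$ and $\cE>0$. For any $T$, every isospectral constellation of $L$ equiprobable signals of energy $\cE$ satisfies
\begin{align}\label{main}
p_e\ge\min_{1\le m\le M}P_m(L,\cE).
\end{align}
The inequality is strict unless the signals are unitary. If $m^*$ attains the minimum and $T\ge Lm^*$, which is always the case when $T\ge LM$, then orthogonal unitary signals of rank $m^*$ achieve equality.
\end{proposition}
\begin{proof}
See Section~\ref{sec4}.
\end{proof}

\item For binary signaling, no relation between the two signals has to be assumed.

\begin{proposition}\label{prop2}
Let $L=2$ and $T\ge2M$. Fix positive priors $\pi_1,\pi_2$ and positive energies $\cE_1,\cE_2$. Among all pairs of signals with these energies, $p_e$ is minimized by an orthogonal pair of unitary signals. In every minimizing pair, both signals are unitary.
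\end{proposition}
\begin{proof}
See Section~\ref{sec5}.
\end{proof}

\item We identify the most detectable Gaussian signal of given energy. Suppose that we test
\begin{align}\label{test}
H_0: CN(\underline0,I_T)\quad\text{against}\quad H_1: CN(\underline0,I_T+\Sigma)
\end{align}
from $N$ independent observations. If $\Sigma$ is $\cE/m$ times an orthogonal projection of rank $m$, the smallest Type~II error probability at level $\alpha$ is
\begin{align}\label{betam}
\beta_m(\alpha,\cE)=F_{2mN}\Big(\frac{F_{2mN}^{-1}(1-\alpha)}{1+\cE/m}\Big).
\end{align}

\begin{proposition}\label{prop3}
Let $0<\alpha<1$, and let $\Sigma$ be positive-semidefinite with trace $\cE>0$ and rank at most $M\le T$. Every test of level $\alpha$ for (\ref{test}) has Type~II error probability at least $\min_{1\le m\le M}\beta_m(\alpha,\cE)$. This value is attained for a suitable $\Sigma$, and only if $\Sigma$ is a multiple of an orthogonal projection.
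\end{proposition}
\begin{proof}
See Section~\ref{sec5}.
\end{proof}

\item One might expect that equal priors and energies always call for equal ranks. They do not.

\begin{proposition}\label{prop4}
Let $L\ge2$, $M\ge2$ and $T\ge LM$. For all $\cE$ in some nonempty open interval, there are $L$ equiprobable orthogonal unitary signals of energy $\cE$, having two different ranks, for which $p_e<\min_{1\le m\le M}P_m(L,\cE)$.
\end{proposition}
\begin{proof}
See Section~\ref{sec6}.
\end{proof}
Thus (\ref{main}) can fail without the isospectral assumption, and the two ranks in Proposition~\ref{prop2} must be allowed to differ.
\end{enumerate}

\subsection{Notation}
Boldface marks random quantities, an underline marks vectors, and $X^\her$ is the conjugate transpose of $X$. Probability and expectation under pure noise, $\bY=\boldsymbol Z$, are written $\Pr_0$ and $\E_0$. A prime, or $\partial$, denotes the derivative of a function with respect to its real argument. A dot denotes the derivative with respect to the parameter $p$ of Section~\ref{sec4}. The \emph{score} of a positive function $w$ is $w'/w$. We use without comment that products and convolutions of log-concave functions are log-concave.

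\section{Analysis of the results in Subsection~\ref{1B}}
\subsection{The exact optimum and the Chernoff optimum differ}
For an orthogonal isospectral pair, the Chernoff bound on $p_e$ is
\begin{align*}
\frac12\prod_j\Big(\frac{4(1+\lambda_j)}{(2+\lambda_j)^2}\Big)^N.
\end{align*}
Its product form makes it easy to optimize, but it can select the wrong design.

\textbf{Example}- Let $L=M=2$, $N=1$ and $T\ge4$. Then
\begin{align*}
P_1(2,\cE)=\frac1{2+\cE},\qquad P_2(2,\cE)=\frac{4(8+3\cE)}{(4+\cE)^3},
\end{align*}
and $P_1-P_2$ has the sign of $\cE^2-8$. By Proposition~\ref{prop1}, the best common spectrum jumps from $(\cE,0)$ to $(\cE/2,\cE/2)$ at $\cE=2\sqrt2$, without passing through any intermediate allocation. The Chernoff bound puts the jump between $4.3$ and $4.4$. At $\cE=2\sqrt2$, the best isospectral pair has $p_e\approx0.2071$, while an orthogonal unitary pair of ranks one and two has $p_e\approx0.2064$.~$\diamond$

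\subsection{Arbitrary constellations}
Proposition~\ref{prop3} limits what can be gained by leaving the isospectral class.

\begin{corollary}\label{cor1}
Suppose that $L\ge2$ arbitrary signals, each of energy at most $\cE$, can be decoded with maximal error probability $\varepsilon$. Then $\varepsilon\ge\min_{m\le M}\beta_m(1/L,\cE)$. Moreover, for $2\le L'\le L$,
\begin{align*}
\min_{m\le M}P_m(L',\cE)\le\varepsilon+\frac{L'-1}{L}.
\end{align*}
\end{corollary}
\begin{proof}
Some decoding region has $\Pr_0$-probability at most $1/L$. It defines a test of level $1/L$ whose Type~II error probability is at most $\varepsilon$. The first claim follows from Proposition~\ref{prop3}, since (\ref{betam}) decreases in $\cE$. By (\ref{Pmix}) below, $P_m(L',\cE)=\E[\beta_m(\boldsymbol\alpha,\cE)]$, where $\boldsymbol\alpha$ is the minimum of $L'-1$ independent uniform variables on $(0,1)$. This is at most $\beta_m(1/L,\cE)+\Pr(\boldsymbol\alpha<1/L)$, and a union bound gives the second claim.
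\end{proof}

In a long enough block, orthogonal unitary signals of one rank therefore come within $2^{-j}$ of the maximal error probability of any constellation, at a cost of about $j$ bits. The cost does not depend on $\cE$, $M$ or $N$.

\section{Applications}
\subsection{Statistical Signal Processing}
Suppose that $C_0$ is tested against $C_1\succeq C_0$ from $N$ centered complex Gaussian observations, where $C_0$ is positive-definite. Whitening gives (\ref{test}) with $\mathrm{tr}(\Sigma)=\mathrm{tr}(C_0^{-1}C_1-I_T)$. Proposition~\ref{prop3} then gives the exact maximum of the power in terms of this trace and a bound on the rank of $C_1-C_0$. In radar language, a fixed energy aimed at a Rayleigh target with independent, equally strong diversity cells should be divided equally among some of the cells, whatever the false-alarm rate. The same conclusions hold for $2N$ real observations, because the likelihood ratio has the same laws. An odd number of real observations is not covered.

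\subsection{Wireless Communications}
\textbf{Example}- The binary example in~\cite{Moshksar} has $M=5$, $N=1$, $T=11$ and $\cE=T\cdot\mathsf{SNR}$, and it uses all five antennas. The values of $P_m(2,\cE)$ are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\mathsf{SNR}$ & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$\\\hline
$-10$ dB & 0.3226 & 0.3407 & 0.3571 & 0.3697 & 0.3796\\
$0$ dB & 0.0769 & 0.0486 & 0.0414 & 0.0397 & 0.0402
\end{tabular}
\end{center}
By Proposition~\ref{prop1}, the smallest entry in each row is the minimum of $p_e$ over all isospectral pairs of that energy, whatever their power allocation and mutual position.~$\diamond$

The results also apply when the fading changes from symbol to symbol.

\begin{corollary}\label{cor2}
Consider the memoryless Rayleigh fading channel with one transmit antenna, $N$ receive antennas and unrestricted block length. Among codes with $L\ge2$ equiprobable codewords that have energy $\cE>0$ and are permutations of one another, the least error probability is $\min_{m\ge1}P_m(L,\cE)$. It is attained by codewords with disjoint supports, each made of $m$ equal pulses.
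\end{corollary}
\begin{proof}
For block length $n$, this channel is (\ref{channel}) with $T=M=n$ and diagonal signals. The codes in question are isospectral, so (\ref{main}) applies. Codewords with disjoint supports and $m$ equal pulses achieve $P_m$. For them, $\E_0[e^{2\bl}]=(1-\cE^2/m^2)^{-mN}$ when $m>\cE$, and this tends to $1$. Hence $P_m\to1-1/L$. Since $P_1<1-1/L$, the minimum over $m$ is attained.
\end{proof}

\section{Proof of Proposition~\ref{prop1}}\label{sec4}
We first reduce the problem to orthogonal constellations. We then move energy between two unequal eigenvalues and show that the error probability has a negative second derivative whenever its first derivative vanishes.

\subsection{Reduction to independent chaoses}
Royen's Gaussian correlation inequality~\cite{Royen,LM} states that $\mu(K\cap K')\ge\mu(K)\mu(K')$ for every centered Gaussian measure $\mu$ on $\mathbb R^d$ and all closed convex sets $K,K'$ that are symmetric about the origin. The next lemma is a direct consequence.

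\begin{lemma}\label{lem1}
For any priors $\pi_1,\dots,\pi_L$, the error probability of a constellation is at least that of an orthogonal constellation with the same spectra, placed in a longer block if necessary.
\end{lemma}
\begin{proof}
Let $\bl_i$ be (\ref{llr}) for $X_i$. Optimal decoding gives
\begin{align}\label{Pc}
1-p_e=\E_0\big[\max_i\pi_ie^{\bl_i}\big]=\int_0^\infty\Big(1-{\Pr}_0\big(\pi_ie^{\bl_i}\le t\text{ for all }i\big)\Big)dt.
\end{align}
Each $\bl_i$ is an even convex function of $\bY$. By Royen's inequality, the probability in (\ref{Pc}) is at least $\prod_i\Pr_0(\pi_ie^{\bl_i}\le t)$, and this product depends only on the priors and spectra. For an orthogonal constellation the $\bl_i$ are independent under $\Pr_0$, so equality holds.
\end{proof}

Fix a nonzero spectrum $\ul$ and put $c=N\sum_j\ln(1+\lambda_j)$. Let $\bG_j$ be independent gamma variables of shape $N$ and scale $1$. Each is a sum of $N$ independent standard exponential variables. Diagonalizing (\ref{llr}) shows that $\bl$ is distributed as
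\begin{align}\label{laws}
\sum_j\lambda_j\bG_j-c\ \text{ if $X$ is sent},\qquad \sum_j\frac{\lambda_j}{1+\lambda_j}\bG_j-c\ \text{ under }{\Pr}_0.
\end{align}
Let $f$ be the density of the first law. The second then has density $e^{-x}f(x)$, and
\begin{align*}
\varphi(z):=\int e^{-zx}f(x)\,dx=\prod_j\Big(\frac{(1+\lambda_j)^z}{1+\lambda_jz}\Big)^N.
\end{align*}
Define
\begin{align*}
R(\gamma)=\E_0\big[\min\{e^{\bl},e^\gamma\}\big]=\int\min\{1,e^{\gamma-x}\}f(x)\,dx.
\end{align*}
Its two-sided Laplace transform is $\varphi(z)/(z(1-z))$ for $0<\mathrm{Re}\,z<1$. Also,
\begin{align}\label{Rder}
R'(\gamma)=e^\gamma\,{\Pr}_0(\bl>\gamma),\qquad R''=R'-f.
\end{align}
For $0<\alpha<1$, let $\gamma_\alpha$ solve $\Pr_0(\bl>\gamma_\alpha)=\alpha$. The Type~II error probability of the Neyman-Pearson test at level $\alpha$ is
\begin{align}\label{beta}
\beta(\alpha)=\int_{-\infty}^{\gamma_\alpha}f(x)\,dx=R(\gamma_\alpha)-\alpha e^{\gamma_\alpha}.
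\end{align}

Consider an orthogonal constellation of $L$ equiprobable signals with spectrum $\ul$. An error occurs when the statistic of the transmitted signal falls below the maximum $\bV$ of the other $L-1$ statistics. These are independent of it and of one another, and have the second law in (\ref{laws}). Thus $\bV$ is distributed as $\gamma_{\boldsymbol\alpha}$, where $\boldsymbol\alpha$ is the minimum of $L-1$ independent uniform variables. The error probability is
\begin{align}\label{Pmix}
P(\ul)=\int_0^1\beta(\alpha)\,(L-1)(1-\alpha)^{L-2}\,d\alpha.
\end{align}
The law $CN(\underline0,I+\mathrm{diag}\,\ul)$ is continuous in $\ul$ in total variation, so $\beta(\alpha)$ and $P$ are continuous in $\ul$. They attain their minima on the simplex of spectra of energy $\cE$. For a flat spectrum of rank $m$, we have $P(\ul)=P_m(L,\cE)$. By Lemma~\ref{lem1}, it remains to show that \emph{a spectrum that is not flat does not minimize $P$.}

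\subsection{Varying two eigenvalues}
Let $\ul$ be a spectrum that is not flat. Let $b$ be its largest entry and let $a$ be an entry with $0<a<b$. We keep $s=a+b$ and all other entries fixed, and vary $p=ab$. Since $0<p<s^2/4$, it can move in both directions. Put
\begin{align*}
D(z)=(1+az)(1+bz)=1+sz+pz^2,\qquad C=D(1),\qquad \nu=2N+1.
\end{align*}
Let $g$ and $q$ be the densities with transforms $\varphi/D$ and $\varphi/D^2$. They arise from $f$ by adding one and two pairs, respectively, of independent exponential variables with means $a$ and $b$. The densities $f,g,q$ are log-concave, are positive and smooth on $(-c,\infty)$, and vanish elsewhere. On $\mathbb R$ they have $0$, $2$ and $4$ continuous derivatives, respectively. By Fourier inversion, the densities and these derivatives are bounded, locally uniformly in $p$.

We have
\begin{align*}
\frac{\dot\varphi}{\varphi}=\frac{Nz}{C}-\frac{Nz^2}{D(z)}=\frac{Nz(1-z)(1-pz)}{C\,D(z)}.
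\end{align*}
We invert transforms along $\mathrm{Re}\,z=1/2$, where $\varphi(z)=O(|z|^{-2})$. This shows that $R$ is twice continuously differentiable in $(p,\gamma)$, that $\dot g=\frac NCg'-(N+1)q''$, and that
\begin{align}
\dot R&=\frac NC(g-pg'),\label{R1}\\
\ddot R&=-\frac{\dot R}{C}+\frac NC\Big(-g'+\frac NC(g'-pg'')-(N+1)(q''-pq''')\Big).\label{R2}
\end{align}
On $(-c,\infty)$ define the functions
\begin{align*}
u=\frac{g'}{g},\qquad k=-u',\qquad \sigma=u-\frac1p,\qquad A=u+\frac1a,\qquad B=u+\frac1b.
\end{align*}
Then $A=A_0+\sigma$ and $B=B_0+\sigma$, with the constants
\begin{align*}
A_0=\frac{1+b}{p}>B_0=\frac{1+a}{p}>\frac1p,\qquad A_0B_0=\frac C{p^2}.
\end{align*}
Since $g''/g=u^2-k$, we also have
\begin{align}\label{fg}
f=D(\partial)g=p(AB-k)g.
\end{align}

We need two differential inequalities. The first controls the second derivative of $g$.

\begin{lemma}\label{lem2}
For $x>-c$, we have $A>B\ge N/(x+c)$ and
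\begin{align}\label{curv}
0\le k\le\min\Big\{\frac{AB}{\nu},\frac{B^2}{N}\Big\}.
\end{align}
This does not require $b$ to be the largest entry of $\ul$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

The second controls the third derivative of $q$ after averaging over a random threshold. Call a random variable \emph{admissible} if it is a constant, or if it is the maximum of one or more independent copies of a shifted finite sum of independent exponential variables.

\begin{lemma}\label{lem3}
Let $\bV$ be admissible and put $Q(x)=\E[q(\bV+x)]$. Then the law of $\bV$ is log-concave, and wherever $Q>0$ the score $v=Q'/Q$ satisfies
\begin{align}\label{skew}
\Big(v+\frac1b\Big)v''\le2(v')^2.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{A2}.
\end{proof}

\subsection{The second variation for a fixed random threshold}
\begin{lemma}\label{lem4}
Let $\bV$ be admissible, with $h_0:=\E[g(\bV)]>0$ and $\E[\dot R(\bV)]=0$. For a function $\psi$ on $(-c,\infty)$, write $\langle\psi\rangle=\E[g(\bV)\psi(\bV);\,\bV>-c]/h_0$. Then $\langle\sigma\rangle=0$ and
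\begin{align}\label{fixed}
\E[\ddot R(\bV)]\le\frac{Nph_0}{C^2}\Big(-A_0B_0+N\langle k-\sigma^2\rangle\Big)<0.
\end{align}
\end{lemma}
\begin{proof}
By (\ref{R1}), $\dot R=-(Np/C)g\sigma$, so $\langle\sigma\rangle=0$. Define
\begin{align*}
h(x)=e^{-x/p}\,\E[g(\bV+x)],\qquad \tilde Q(x)=e^{-x/p}Q(x),\qquad m_j=\tilde Q^{(j)}(0).
\end{align*}
Then $h(0)=h_0$, $h'(0)=0$ and $h''(0)=h_0\langle\sigma^2-k\rangle$. Averaging (\ref{R2}) gives
\begin{align}\label{exact}
\E[\ddot R(\bV)]=\frac{Nph_0}{C^2}\Big(-A_0B_0+N\langle k-\sigma^2\rangle\Big)+\frac{N(N+1)p}{C}\Big(m_3+\frac{2m_2}{p}+\frac{m_1}{p^2}\Big).
\end{align}
We show that the last term is nonpositive.

The function $p\tilde Q$ is the convolution of $h$ with $e^{-A_0x}\mathbf 1_{x>0}$ and $e^{-B_0x}\mathbf 1_{x>0}$. Hence $m_0>0$ and $h=p(\partial+A_0)(\partial+B_0)\tilde Q$. The condition $h'(0)=0$ becomes
\begin{align}\label{lin}
m_3+(A_0+B_0)m_2+A_0B_0m_1=0.
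\end{align}
Since $h$ is log-concave and $h'(0)=0<h(0)$, it is nondecreasing on $(-\infty,0]$. Convolution with a nonnegative kernel on $(0,\infty)$ preserves this property. So $\tilde Q$ and $(\partial+B_0)\tilde Q$ are nondecreasing on $(-\infty,0]$, and
\begin{align}\label{signs}
m_1\ge0,\qquad m_2+B_0m_1\ge0.
\end{align}

We claim that $m_3\le0$. If $m_2\ge0$, this follows from (\ref{lin}). Suppose that $m_2<0$, and put $y=(\ln\tilde Q)'(0)\ge0$ and $\kappa=-(\ln\tilde Q)''(0)$. As $m_2/m_0=y^2-\kappa$, our assumption and (\ref{signs}) give
\begin{align*}
y^2<\kappa\le y(y+B_0).
\end{align*}
In Lemma~\ref{lem3} we have $v(0)+1/b=y+B_0$ and $v'(0)=-\kappa$. Therefore
\begin{align*}
\frac{m_3}{m_0}=v''(0)-3y\kappa+y^3\le\frac{2\kappa^2}{y+B_0}-3y\kappa+y^3.
\end{align*}
The right-hand side is convex in $\kappa$. It equals $-2y^3B_0/(y+B_0)$ at $\kappa=y^2$ and $-y^2B_0$ at $\kappa=y(y+B_0)$. Both values are nonpositive, which proves the claim.

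Eliminating $m_2$ by means of (\ref{lin}),
\begin{align*}
m_3+\frac{2m_2}{p}+\frac{m_1}{p^2}=m_3\Big(1-\frac{2/p}{A_0+B_0}\Big)+\frac{m_1}{p}\Big(\frac1p-\frac{2A_0B_0}{A_0+B_0}\Big)\le0,
\end{align*}
because the arithmetic and harmonic means of $A_0$ and $B_0$ both exceed $1/p$. This gives the first inequality in (\ref{fixed}). Finally, (\ref{curv}) and $\langle\sigma\rangle=0$ give
\begin{align*}
\langle k-\sigma^2\rangle\le\frac{A_0B_0+\langle\sigma^2\rangle}{\nu}-\langle\sigma^2\rangle\le\frac{A_0B_0}{\nu}.
\end{align*}
The second inequality follows since $N<\nu$.
\end{proof}

\subsection{Letting the threshold move}
In (\ref{Pmix}) the threshold $\gamma_\alpha$ depends on $p$. Differentiating $R'(\gamma_\alpha)=\alpha e^{\gamma_\alpha}$ and using (\ref{Rder}) gives $\dot\gamma_\alpha=\dot R'(\gamma_\alpha)/f(\gamma_\alpha)$. Hence, by (\ref{beta}),
\begin{align}\label{beta2}
\dot\beta(\alpha)=\dot R(\gamma_\alpha),\qquad \ddot\beta(\alpha)=\Big(\ddot R+\frac{(\dot R')^2}{f}\Big)(\gamma_\alpha).
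\end{align}
The new term is nonnegative, so it works against Lemma~\ref{lem4}.

Both derivatives in (\ref{beta2}) are bounded in $\alpha$, locally uniformly in $p$. Only the new term needs checking. We have $g'-pg''=(1+s)g'+g-f$ and $u^2\le AB+b^{-2}$. Moreover, (\ref{fg}) and Lemma~\ref{lem2} give $f\ge\frac23pABg$ and $AB\ge(x+c)^{-2}$. Thus $(\dot R')^2/f$ is at most a constant times $f+(1+(x+c)^2)g$, which is bounded by Fourier inversion. We may therefore differentiate (\ref{Pmix}) twice under the integral sign.

Let $\bV$ satisfy the assumptions of Lemma~\ref{lem4}, with $\bV>-c$ almost surely. By (\ref{R1}) and (\ref{fg}),
\begin{align*}
\frac{(\dot R')^2}{f}=\frac{N^2p}{C^2}\,g\,\frac{(u\sigma-k)^2}{AB-k}.
\end{align*}
Put $\tau=u^2/(AB)$. Since $AB-k\ge2N\,AB/\nu$,
\begin{align*}
k-\sigma^2+\frac{(u\sigma-k)^2}{AB-k}
&=-\sigma^2-AB+2u\sigma+\frac{(AB-u\sigma)^2}{AB-k}\\
&\le\frac{AB-2u\sigma+\sigma^2}{2N}+\frac{\nu}{2N}\,\sigma^2(\tau-1).
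\end{align*}
The numerator $AB-2u\sigma+\sigma^2$ equals $A_0B_0+(A_0+B_0-2/p)\sigma$, so its average is $A_0B_0$. Combining this with (\ref{fixed}), we obtain
\begin{align}\label{moving}
\E\Big[\Big(\ddot R+\frac{(\dot R')^2}{f}\Big)(\bV)\Big]\le\frac{Nph_0}{2C^2}\Big(-A_0B_0+\nu\,\langle\sigma^2(\tau-1)\rangle\Big).
\end{align}

\subsection{Completion of the proof}
Suppose that our non-flat spectrum minimizes $P$, and let $\bV$ be the maximum of $L-1$ independent copies of $\bl$ under $\Pr_0$. Then $\bV$ is admissible, $\bV>-c$ almost surely, and $\E[\dot R(\bV)]=\dot P=0$. The left-hand side of (\ref{moving}) is $\ddot P$. We reach a contradiction once we show that
\begin{align}\label{goal}
\langle\sigma^2(\tau-1)\rangle<\frac{A_0B_0}{\nu}.
\end{align}
The integrand is nonpositive where $u\ge0$, but it is unbounded in the right tail of $g$. We control that tail by an integration by parts.

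Let $\chi=\tau\,\mathbf 1_{u<0}$. The score $u$ is nonincreasing, and $\tau$ increases with $-u$ for $-1/b<u<0$. So $\chi$ is nondecreasing. It is continuously differentiable and vanishes near $-c$, and by Lemma~\ref{lem2} both $\chi$ and $\chi'$ grow at most polynomially.

Let $w$ be the density of $\bV$. It is log-concave, so $\omega=w'/w+1/p$ is nonincreasing on $(-c,\infty)$. The average $\langle\cdot\rangle$ has density $gw/h_0$. This density vanishes at $-c$, decays exponentially and has score $\sigma+\omega$. The derivative $w'$ is bounded because $f$ is Lipschitz. Integration by parts gives
\begin{align*}
\langle\sigma+\omega\rangle=0,\qquad \langle\chi'+\chi\sigma+\chi\omega\rangle=0.
\end{align*}
Thus $\langle\omega\rangle=0$. Since $\chi$ and $\omega$ are monotone in opposite directions, $\langle\chi\omega\rangle\le\langle\chi\rangle\langle\omega\rangle=0$. Consequently,
\begin{align}\label{ibp}
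\langle\chi'+\chi\sigma\rangle\ge0.
\end{align}

\begin{lemma}\label{lem5}
At every point of $(-c,\infty)$,
\begin{align*}
\sigma^2(\tau-1)+\frac43B_0(\chi'+\chi\sigma)<\frac{A_0B_0}{\nu}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{A3}.
\end{proof}

Averaging Lemma~\ref{lem5} and using (\ref{ibp}) gives (\ref{goal}). Hence $\dot P=0$ and $\ddot P<0$, which is impossible at a minimum. This proves Proposition~\ref{prop1}.

\section{Proofs of Propositions~\ref{prop2} and~\ref{prop3}}\label{sec5}
We begin with Proposition~\ref{prop2}. By Lemma~\ref{lem1} and $T\ge2M$, it suffices to consider orthogonal pairs. For them,
\begin{align*}
p_e=\E_0\big[\min\{\pi_1e^{\bl_1},\pi_2e^{\bl_2}\}\big],
\end{align*}
with $\bl_1$ and $\bl_2$ independent. This is a continuous function of the two spectra, so it has a minimizer. Suppose that the first spectrum of some minimizer is not flat, and form $R$ from that spectrum. Then $p_e=\pi_1\E[R(\bV)]$, where $\bV=\bl_2+\ln(\pi_2/\pi_1)$ under $\Pr_0$. By (\ref{laws}), $\bV$ is admissible and unbounded above, so $h_0>0$. Its law does not depend on $p$. Minimality gives $\E[\dot R(\bV)]=0$, and Lemma~\ref{lem4} then gives $\E[\ddot R(\bV)]<0$, a contradiction. The same argument applies to the second spectrum.

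For Proposition~\ref{prop3}, write $\Sigma=XX^\her$ with $X\in\mathbb C^{T\times M}$. By the Neyman-Pearson lemma, we must minimize $\beta(\alpha)$ in (\ref{beta}) over spectra of energy $\cE$. Suppose that a minimizer is not flat. Then $\dot R(\gamma_\alpha)=0$ by (\ref{beta2}), that is, $\sigma(\gamma_\alpha)=0$. Applying (\ref{moving}) to the constant $\bV=\gamma_\alpha>-c$ gives
\begin{align*}
\ddot\beta(\alpha)\le-\frac{N g(\gamma_\alpha)}{2pC}<0,
\end{align*}
a contradiction. So every minimizer is flat, and for a flat spectrum $\beta(\alpha)$ is given by (\ref{betam}).

\section{Proof of Proposition~\ref{prop4}}\label{sec6}
We first find an energy at which two ranks attain the minimum in (\ref{main}). Let $\bG_1^{(m)},\dots,\bG_L^{(m)}$ be independent gamma variables of shape $mN$ and scale $1$. By (\ref{Pc}) and (\ref{laws}), as $\cE\to0$,
\begin{align*}
1-P_m(L,\cE)=\frac1L+\frac{\cE}{L}\,\E\Big[\max_i\frac{\bG_i^{(m)}}{m}-N\Big]+o(\cE).
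\end{align*}
Each $\bG^{(m)}_i/m$ is an average of $m$ independent gamma variables of shape $N$. The maximum of the averages is at most the average of the maxima, with strict inequality on an event of positive probability if $m\ge2$. So $m=1$ is the only minimizer for small $\cE$. As $\cE\to\infty$,
\begin{align*}
P_m(L,\cE)=\Pr\Big((1+\cE/m)\bG_1^{(m)}<\max_{i\ge2}\bG_i^{(m)}\Big)=\Theta(\cE^{-mN}),
\end{align*}
so $m=M$ is the only minimizer for large $\cE$. The $M$ sets $\{\cE>0: m\text{ is a minimizer}\}$ are relatively closed, they cover $(0,\infty)$, and at least two are nonempty. By connectedness, two of them meet.

Take $\cE$ in their intersection, and let $U$ and $W$ be the CDFs of $e^{\bl}$ under $\Pr_0$ for the two ranks. They are continuous. They are also different, because the left endpoint $(1+\cE/m)^{-mN}$ of the support decreases strictly with $m$. Form one orthogonal constellation with one signal of the first rank and $L-1$ of the second, and another with the roles exchanged. By (\ref{Pc}), the sum of their error probabilities is
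\begin{align*}
2\min_{m\le M}P_m(L,\cE)-\frac1L\int_0^\infty(U-W)(U^{L-1}-W^{L-1})\,dt.
\end{align*}
The integral is positive, so one of the two constellations has $p_e<\min_mP_m(L,\cE)$. By continuity, this remains true for nearby energies.

\section{Concluding Remarks}
Equal-strength diversity and unitary space-time modulation have been justified by error exponents and by asymptotic capacity. We have shown that, in a long enough block and with suitably chosen ranks, they minimize the error probability at every signal-to-noise ratio. This holds among all binary constellations with given energies, and among equiprobable isospectral constellations of any size and given energy.

Two problems remain open. For $L\ge3$ we do not know whether every signal in an unrestricted optimal constellation is unitary. Lemma~\ref{lem1} still applies, but the maximum of chaoses with different spectra need not have a log-concave density, and Lemma~\ref{lem3} is not available. For $T<Lm^*$, the bound (\ref{main}) remains valid, but we do not determine the best constellation.

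\appendices
\section{Proof of Lemma~\ref{lem2}}\label{A1}
Log-concavity of $g$ gives $k\ge0$, and $a<b$ gives $A>B$. Let $d_j$ be the gamma density of shape $j$ and scale $b$, and let $d_0$ be the unit mass at $0$. Write $g=d_{N+1}*r$, where $r$ is a continuous density on $[-c,\infty)$. Since $(1+b\partial)d_j=d_{j-1}$,
\begin{align*}
bBg=d_N*r,\qquad b^2(B^2-k)g=d_{N-1}*r.
\end{align*}
The identity $d_N(y)=(Nb/y)\,d_{N+1}(y)$ gives $B\ge N/(x+c)$. If $N=1$, the second formula gives $k\le B^2$. If $N\ge2$, then $d_N^2=\frac{N}{N-1}d_{N-1}d_{N+1}$, and the Cauchy-Schwarz inequality gives $B^2\le\frac N{N-1}(B^2-k)$. In both cases $k\le B^2/N$.

We prove $k\le AB/\nu$ first for the density $g_0$ on $(0,\infty)$ with transform $D^{-(N+1)}$. In this paragraph, $A$, $B$ and $k$ are formed from $g_0$; as above, $A>B>0$ and $k\ge0$. The identity $-(D^{-N})'=ND'D^{-(N+1)}$ means that $yD(\partial)g_0=ND'(\partial)g_0$, or
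\begin{align*}
y(AB-k)=N(A+B).
\end{align*}
Let $\psi=1/A+1/B$. Since $A'=B'=-k$,
\begin{align*}
\psi'=k\Big(\frac1{A^2}+\frac1{B^2}\Big)\ge\frac{2k}{AB}=2-\frac{2N\psi}{y}.
\end{align*}
Thus $(y^{2N}\psi)'\ge2y^{2N}$. As $\psi>0$, integration from $0$ gives $\psi\ge2y/\nu$. Hence $k/(AB)=1-N\psi/y\le1/\nu$.

This inequality can be written as $g_0''/g_0\ge\Psi(g_0'/g_0)$, where
\begin{align*}
\Psi(t)=t^2-\frac1\nu\Big(t+\frac1a\Big)\Big(t+\frac1b\Big)
\end{align*}
is convex. The function $g_0$ is twice continuously differentiable on $\mathbb R$, and $g$ is a mixture of its translates. So $g'/g$ and $g''/g$ are averages of $g_0'/g_0$ and $g_0''/g_0$ with respect to one probability measure. Jensen's inequality gives $g''/g\ge\Psi(g'/g)$, which is $k\le AB/\nu$ for $g$.

\section{Proof of Lemma~\ref{lem3}}\label{A2}
\emph{Step 1: the threshold has a convex score.} Let $\mathcal C$ be the class of locally bounded functions that vanish to the left of some $x_0$, are smooth and positive on $(x_0,\infty)$, and have a nonincreasing convex score there. Shifted exponential densities belong to $\mathcal C$, and $\mathcal C$ is closed under products.

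We show that $\mathcal C$ is closed under convolution with $e^{-\theta x}\mathbf 1_{x>0}$ for $\theta\ge0$. Let $w\in\mathcal C$ have score $\omega$, and let $w_1$ be the convolution. Then $r=w/w_1=w_1'/w_1+\theta$ is positive. It is nonincreasing because $w_1$ is log-concave, and $r(x)\to\infty$ as $x\downarrow x_0$ because $\ln w_1(x)\to-\infty$. Differentiating $(\ln r)'=\omega+\theta-r$ twice gives
\begin{align*}
r'''+\Big(r-\frac{3r'}{r}\Big)r''=r\omega''-\frac{2(r')^3}{r^2}\ge0.
\end{align*}
So $r''$ times a positive integrating factor is nondecreasing. If $r''(x_1)<0$, then $r$ is concave on $(x_0,x_1]$ and hence bounded above there, a contradiction. Thus $r$ is convex and $w_1\in\mathcal C$.

It follows that the density $w_0$ of a shifted sum of independent exponential variables belongs to $\mathcal C$. Taking $\theta=0$, so does its CDF $W_0$. Hence so does $nW_0^{n-1}w_0$ for every integer $n\ge1$. Every nonconstant admissible $\bV$ therefore has a density in $\mathcal C$. In particular, its law is log-concave.

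\emph{Step 2: smoothing.} Let $\boldsymbol\xi$ be a standard normal variable independent of $\bV$, and let $\epsilon>0$. The density of $\bV+\epsilon\boldsymbol\xi$ is smooth and positive on $\mathbb R$. We claim that its score is nonincreasing and convex. This is clear if $\bV$ is constant. Otherwise, approximate $\boldsymbol\xi$ in law by standardized sums of exponential variables. The resulting densities belong to $\mathcal C$ by Step~1. They converge pointwise, because the density of $\bV$ is bounded and continuous almost everywhere. Their logarithms are concave, so their scores converge too, and the claim follows. By reflection, $-\bV-\epsilon\boldsymbol\xi$ has a nonincreasing \emph{concave} score.

\emph{Step 3: adding exponential variables.} For $\theta>0$, say that a smooth positive log-concave density on $\mathbb R$ with score $v$ has property $\mathsf P(\theta)$ if
\begin{align*}
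(v+\theta)v''\le2(v')^2\quad\text{wherever }v+\theta>0.
\end{align*}
Equivalently, $1/(v+\theta)$ is convex on that set. Property $\mathsf P(\theta)$ implies $\mathsf P(\theta')$ for $0<\theta'\le\theta$. By Step~2, the density of $-\bV-\epsilon\boldsymbol\xi$ has $\mathsf P(\theta)$ for every $\theta>0$.

We claim that $\mathsf P(\theta)$ is preserved by convolution with the exponential density of rate $\theta$. Let $Q_0$ have the property, let $Q_1$ be the convolution, and let $v_0$ and $v_1$ be their scores. Put $y=v_0+\theta$ and
\begin{align*}
r=\frac1{v_1+\theta}=\frac{Q_1}{\theta Q_0}.
\end{align*}
Then $r$ is positive and nondecreasing on $\mathbb R$, and $r'=1-yr$. We must show that $r''\ge0$. Where $y\le0$, this follows from $r''=-y'r-yr'$.

The set $\{y>0\}$ is an interval that is unbounded to the left. On it, $r_0=1/y$ is convex and $r=r_0(1-r')$. Differentiating this identity twice gives
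\begin{align*}
r_0r'''+(1+2r_0')r''=r_0''(1-r')=r_0''\,yr\ge0.
\end{align*}
As in Step~1, if $r''(x_1)<0$ at a point of this interval, then $r''<0$ on $(-\infty,x_1]$. A nondecreasing strictly concave function on such a half-line tends to $-\infty$ at $-\infty$. This contradicts $r>0$ and proves the claim.

Now $Q$ is the density of $-\bV$ plus a constant plus a sum of independent exponential variables whose largest mean is $b$. Add these variables to $-\bV-\epsilon\boldsymbol\xi$ in order of nonincreasing rate. By the claim and the monotonicity of $\mathsf P(\theta)$ in $\theta$, the resulting density has $\mathsf P(1/b)$. Its score exceeds $-1/b$ everywhere, so it satisfies (\ref{skew}) on $\mathbb R$. This density is the convolution of $Q$ with the $N(0,\epsilon^2)$ density. Since $Q$ has three bounded continuous derivatives, letting $\epsilon\to0$ proves (\ref{skew}) wherever $Q>0$.

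\section{Proof of Lemma~\ref{lem5}}\label{A3}
If $u\ge0$, then $\tau\le1$ and $\chi=\chi'=0$, so the claim holds. Let $u<0$, and put
\begin{align*}
t=-bu\in(0,1),\qquad \rho=\frac ba>1,\qquad \eta=\frac bp>0.
\end{align*}
In this appendix, $A$, $B$ and $k$ stand for $bA$, $bB$ and $b^2k$. Then $A=\rho-t$, $B=1-t$ and $\tau=t^2/(AB)$, and (\ref{curv}) is unchanged. Let $\zeta=(t+\eta)/(1+\eta)$, so that $(t+\eta)(1-\zeta)=\zeta B$. After multiplication by $b^2/(1+\eta)$, the claim becomes
\begin{align}\label{c1}
\frac43k\frac{d\tau}{dt}<\frac{\rho+\eta}{\nu}+\frac{(t+\eta)\tau}{3}+\zeta B\tau+\zeta(t+\eta).
\end{align}
Each term on the right increases with $\eta$, so it suffices to take $\eta=0$. The right-hand side is then
\begin{align*}
\frac\rho\nu+\frac{t^3}{3AB}+\frac{\rho t^2}{A}.
\end{align*}
Put $y=A/B\ge1$, so that $\rho=t+yB$. Differentiation gives
\begin{align*}
\frac{d\tau}{dt}=\frac{t(\rho+y)}{A^2B}.
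\end{align*}
By (\ref{curv}) and $\nu\le3N$, we have $\nu k/(AB)\le\min\{1,3/y\}$. Multiply (\ref{c1}) by $\nu A$ and use $\nu\ge3$. It is then enough to prove
\begin{align}\label{c2}
\frac43t(\rho+y)\min\Big\{1,\frac3y\Big\}<\rho yB+\frac{t^3}{B}+3\rho t^2.
\end{align}

Fix $t$. For $y\ge3$, the left-hand side equals $4t(t/y+B+1)$ and decreases in $y$, while the right-hand side increases. So we may assume that $y=1+j$ with $0\le j\le2$. Then $\rho=1+jB$, and the right-hand side of (\ref{c2}) minus the left-hand side equals
\begin{align*}
j^2B^2+\Big[\frac{t^3}{1-t}+3t^2-\frac{11}3t+1+j\Big((1-t)\big(3t^2-\tfrac73t+2\big)-\frac43t\Big)\Big].
\end{align*}
The expression in square brackets is affine in $j$, so we only need it to be positive at $j=0$ and $j=2$.
\begin{enumerate}
\item Let $j=0$. The identity $4t^3-(8t-3)(1-t)=(2t-1)^2(t+3)$ gives $t^3/(1-t)\ge2t-\frac34$. So the expression is at least $3t^2-\frac53t+\frac14$, which is positive because its discriminant is $-2/9$.
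\item Let $j=2$. The expression multiplied by $3(1-t)$ equals
\begin{align*}
18t^4-56t^3+86t^2-60t+15=\frac35(3t^2-10t+5)^2+\frac{t^2}5(63t^2-100t+40).
\end{align*}
This is positive because the last quadratic has discriminant $-80$.
\end{enumerate}
This proves (\ref{c2}) and the lemma.

\end{document}
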